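\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vep}{\varepsilon}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{Exact Dubins-Savage Inequalities for Curved Boundaries\\ under Finite and Infinite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we compute the largest probability with which a martingale can cross a concave boundary, when time is measured by its accumulated conditional $p^{th}$ moment and $p\in(1,2]$. The Dubins-Savage inequality gives the answer for a straight line and $p=2$. Its $L_p$ version, which is used to build confidence sequences under infinite variance, gives only an upper bound. We find the exact value for every concave boundary whose crossing probability is at most $1/2$, for both one-sided and two-sided crossings. The two-sided formula holds in Hilbert spaces, and for $p=2$ the one-sided formula needs no restriction on the probability. As a consequence, we characterize the concave boundaries that give valid confidence sequences around weighted means. The existing Dubins-Savage intervals can be shortened by about half when $p=3/2$. We also prove a lower bound on the widths, with a sharp constant, that holds for all choices of weights.
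\end{abstract}

\section{Introduction}

A confidence sequence (CS) is a sequence of intervals that, with probability at least $1-\alpha$, all contain an unknown parameter. Most constructions start from a martingale and a boundary that the martingale is unlikely to cross. Any slack in the bound on the crossing probability widens every interval.

Formally, let $(S_n)$ be a martingale with $S_0=0$, fix $p\in(1,2]$, and let $A_n$ be the sum of the conditional $p^{th}$ absolute moments of its first $n$ increments. For $a,b>0$, the $L_p$ Dubins-Savage inequality~\cite{DS65,Kal75,Kha09}, in the form used in~\cite{BFLS22}, reads
\begin{equation}\label{eq:khan}
\PP\big(\exists n:\ S_n\ge a+bA_n\big)\le \big(1+m_p\,a\,b^{1/(p-1)}\big)^{-(p-1)},\qquad m_p=\Big(\frac{p-1}{2^{2-p}}\Big)^{1/(p-1)}.
\end{equation}
Bhatt, Fang, Li and Samorodnitsky~\cite{BFLS22} use \eqref{eq:khan} to build a CS around a weighted mean, and take it as the baseline for their Catoni-style CS. This baseline may lose in three places: the constant $m_p$, the straight boundary, and a union bound over the two tails. We ask what is left when all three losses are removed. \emph{Exactly which boundaries are valid at level $\alpha$ under a $p^{th}$ moment condition?}

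\textbf{Literature.} For $p=2$, \eqref{eq:khan} is the sharp bound $1/(1+ab)$ of~\cite{DS65}, and~\cite{WR22} derive a CS from it. Curved boundaries are usually obtained by mixing or stitching exponential supermartingales~\cite{HRM21}. Under a $p^{th}$ moment bound such supermartingales are built from transformed or truncated data~\cite{WR22,BFLS22,WCMR24}. For the untransformed sum, the classical tool is the H\'ajek-R\'enyi-Chow inequality~\cite{HR55,Cho60}. Time-uniform bounds specific to i.i.d.\ sums are given in~\cite{RW25}.

The closest work is that of Koolen, P\'erez-Ortiz and Lardy~\cite{KPL25}, who prove an exact form of Ville's inequality for supermartingales with a moving floor and a moving threshold. Applied to $|S_n|^2$ minus its variance bound, their theorem gives the case $p=2$ of our Theorem~\ref{thm:two}(i), and we do not claim that case as new. For $p<2$ the same route multiplies each moment by the von Bahr-Esseen constant for martingales. The best value of that constant, found by Pinelis~\cite{Pin15}, exceeds $1$ and tends to $2$ as $p\downarrow1$. This route also cannot distinguish one-sided from two-sided crossings. We know of no earlier exact result for $p<2$, nor of one for one-sided curved boundaries when $p=2$.

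Our contributions are the following.
\begin{itemize}
\item We replace \eqref{eq:khan} by the exact crossing probability whenever $ba^{p-1}\ge1$. For $p<2$ we show that the formula fails when $ba^{p-1}$ is small, which does not happen for $p=2$.
\item Our main result gives the exact one-sided crossing probability of a concave boundary, in terms of the solution of one scalar differential equation.
\item We give the exact two-sided crossing probability. The von Bahr-Esseen constant does not appear in it.
\item We calibrate CS around weighted means exactly, and prove that no weights avoid a factor $\alpha^{-1/p}$ in the width.
\end{itemize}

All our upper bounds on probabilities apply to i.i.d.\ data. Exactness refers to the martingale model in which \eqref{eq:khan} is stated. The extremal martingales in Theorems~\ref{thm:line}--\ref{thm:two} have independent increments, but these are not identically distributed.

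\textbf{Organization.} Sec.~\ref{sec:PF} sets up the problem. Sec.~\ref{sec:line} treats straight lines, Sec.~\ref{sec:curve} concave boundaries, and Sec.~\ref{sec:two} two-sided crossings. Sec.~\ref{sec:CS} applies the results to confidence sequences. The proofs are in Sec.~\ref{sec:proofs}.

\section{Problem Formulation}\label{sec:PF}

Throughout, $p\in(1,2]$ and $r=p-1$. For a martingale $(S_n,\mathcal F_n)$ with $S_0=0$, write
\[
V_n=\EE\big[\,|S_n-S_{n-1}|^p\mid\mathcal F_{n-1}\big],\qquad A_n=\sum_{i=1}^nV_i,
\]
and assume $V_n<\infty$ a.s. A \emph{boundary} is a continuous non-decreasing function $g:[0,\infty)\to(0,\infty)$. Define
\[
D^+(g)=\sup\PP\big(\exists n:\ S_n\ge g(A_n)\big),\qquad
D(g)=\sup\PP\big(\exists n:\ |S_n|\ge g(A_n)\big).
\]
The first supremum is over real martingales. The second is over martingales in a nonzero separable real Hilbert space with norm $|\cdot|$. Our results are the same for every such space, including $\mathbb R$.

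\textbf{Objective.} We want to compute $D^+(g)$ and $D(g)$ for concave $g$. The restriction $p\le2$ is natural. For $p>2$, a simple random walk with small steps shows that both quantities equal $1$.

\section{The Exact $L_p$ Dubins-Savage Inequality}\label{sec:line}

We begin with the boundaries in \eqref{eq:khan}.

\begin{theorem}\label{thm:line}
Let $g(t)=a+bt$ with $a,b>0$. If $ba^{r}\ge1$, then
\begin{equation}\label{eq:line}
D^+(g)=1-\Big(1+\frac1{ba^{r}}\Big)^{-1/r}.
\end{equation}
If $p<2$ and $ba^r$ is sufficiently small, then $D^+(g)$ is strictly larger than the right-hand side.
\end{theorem}

The condition $ba^r\ge1$ holds whenever the right-hand side of \eqref{eq:line} is at most $1/2$. For $p=2$ the formula reduces to $1/(1+ab)$. As $ba^r\to\infty$, the exact value is asymptotic to $1/(rba^r)$, and the bound \eqref{eq:khan} is asymptotically $2^{2-p}$ times larger.

\section{One-sided Crossing of a Concave Boundary}\label{sec:curve}

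The candidate for the worst case is \emph{bold play}, in the language of~\cite{DSbook}. At each instant the martingale tries to reach the boundary in one jump. If the gap to the boundary is $h$, it can afford such jumps at rate $h^{-p}$ per unit of $A_n$. To remain a martingale, it must then drift downwards at speed $h\cdot h^{-p}=h^{-r}$. Until the first jump, the gap is therefore the unique positive continuous solution of
\begin{equation}\label{eq:gap}
h(t)=g(t)+\int_0^t h(u)^{-r}\,du .
\end{equation}
The probability that a jump ever occurs is
\[
\beta(g)=1-\exp\Big(-\int_0^\infty h(t)^{-p}\,dt\Big).
\]

\begin{theorem}\label{thm:curve}
Every boundary satisfies $D^+(g)\ge\beta(g)$. If $g$ is concave, and either $p=2$ or $\beta(g)\le1/2$, then
\[
D^+(g)=\beta(g).
\]
In particular, for concave $g$ and $\alpha\le1/2$, we have $D^+(g)\le\alpha$ if and only if $\int_0^\infty h^{-p}\,dt\le\log\frac1{1-\alpha}$.
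\end{theorem}

By Theorem~\ref{thm:line}, some restriction on $\beta(g)$ is necessary when $p<2$. Closed-form examples come from choosing $h$ first. For $1/p<\gamma<1$ and $C^p\ge r/(1-\gamma)$, the choice $h(t)=C(1+t)^\gamma$ gives the concave boundary
\[
g(t)=C(1+t)^\gamma-\frac{(1+t)^{1-r\gamma}-1}{C^{r}(1-r\gamma)},\qquad\text{with}\quad
\beta(g)=1-\exp\Big(-\frac1{C^p(p\gamma-1)}\Big).
\]

We outline the idea behind the upper bound. The standard method of~\cite{DSbook} would check that no single bet improves on bold play, from any state. For $p<2$ this is false near the boundary, by Theorem~\ref{thm:line}, and a competing martingale can move there. We first solve the linear problem by modifying the value of bold play near the boundary. For a curved boundary, we rescale this linear solution at each time, so that it equals the value of bold play along the single path \eqref{eq:gap}. The verification then reduces to showing that a tangent line of $z^p$ stays below $\min(z^2,z^p)$.

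\section{Two-sided Crossing}\label{sec:two}

With two boundaries, jumps in opposite directions compensate each other, so the martingale can wait at the origin. Let
\[
\kappa=p\big(\tfrac52-p\big)\in\big[1,\tfrac{25}{16}\big],\qquad I(g)=\int_0^\infty g(t)^{-p}\,dt .
\]

\begin{theorem}\label{thm:two}
Let the martingales take values in a separable real Hilbert space.
\begin{enumerate}
\item[(i)] Let $v_n\ge0$ and $g_n>0$ be non-random, with $g_1^p\ge v_1$ and $g_n^p-g_{n-1}^p\ge\kappa v_n$ for $n\ge2$. If $V_n\le v_n$ a.s.\ for all $n$, then
\[
\PP\big(\exists n:\ |S_n|\ge g_n\big)\le1-\prod_{n\ge1}\Big(1-\frac{v_n}{g_n^p}\Big),
\]
and equality is attained.
\item[(ii)] Every boundary satisfies $D(g)\ge1-e^{-I(g)}$. If $g$ is concave and $I(g)\le16/9$, then
\[
D(g)=1-e^{-I(g)}.
\]
\item[(iii)] Every boundary with $\kappa I(g)<1$, concave or not, satisfies $D(g)\le1-\exp\big(-\frac{I(g)}{1-\kappa I(g)}\big)$.
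\end{enumerate}
\end{theorem}

Part (ii) covers all crossing probabilities up to $1-e^{-16/9}>0.83$. For a line it gives $1-\exp(-1/(rba^r))$. Some restriction is again necessary: if $g(t)^p\le t$ for some $t$, a single symmetric step crosses with probability one. Parts (ii) and (iii) show that $D(g)/I(g)\to1$ as $I(g)\to0$, uniformly over all boundaries.

\section{Confidence Sequences around Weighted Means}\label{sec:CS}

Let $X_1,X_2,\ldots$ be adapted, with $\EE[X_i\mid\mathcal F_{i-1}]=\mu$ and $\EE[|X_i-\mu|^p\mid\mathcal F_{i-1}]\le\upsilon_p$. For non-random weights $\lambda_i>0$, put $\Lambda_n=\sum_{i\le n}\lambda_i$ and $\widehat\mu_n=\Lambda_n^{-1}\sum_{i\le n}\lambda_iX_i$. We call non-random radii $w_n>0$ \emph{valid} if
\[
\PP\big(\forall n:\ |\widehat\mu_n-\mu|<w_n\big)\ge1-\alpha
\]
for every such process. Write $L_\alpha=\log\frac1{1-\alpha}$, so that $L_\alpha\sim\alpha$ as $\alpha\downarrow0$.

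\begin{theorem}\label{thm:CS}
Let $0<\alpha\le0.83$.
\begin{enumerate}
\item[(i)] For a concave boundary $g$, the radii $w_n=g\big(\upsilon_p\sum_{i\le n}\lambda_i^p\big)/\Lambda_n$ are valid for all choices of weights if and only if $I(g)\le L_\alpha$.
\item[(ii)] For any weights, every valid sequence of radii satisfies
\begin{equation}\label{eq:hardy}
\sum_{n\ge1}\frac{\upsilon_p}{(nw_n)^p}\le\Big(\frac p{p-1}\Big)^pL_\alpha .
\end{equation}
The right-hand side cannot be decreased. It is approached by weights proportional to $i^{-1/p}$.
\end{enumerate}
\end{theorem}

The intervals constructed in the proof of~\cite[Theorem 1]{BFLS22} have the form in (i), with $g(t)=a+bt$ and $rba^r=2^{2-p}\big((2/\alpha)^{1/r}-1\big)^r$. With the same weights, all their widths can therefore be multiplied by
\[
\Big[2^{2-p}L_\alpha\big((2/\alpha)^{1/r}-1\big)^r\Big]^{-1/p},
\]
and no smaller factor works for all weights. The factor tends to $2^{-(3-p)/p}$ as $\alpha\downarrow0$. At $\alpha=0.05$ it is about $0.71$ for $p=2$, $0.49$ for $p=1.5$, and $0.30$ for $p=1.1$.

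Part (ii) completes the comparison in~\cite{BFLS22}, which was between two particular constructions. If valid radii satisfy $w_n\le C\upsilon_p^{1/p}n^{-r/p}$ for all $n\le n_0$, then \eqref{eq:hardy} forces
\[
C\ge\frac{p-1}{p}\Big(\frac{\log n_0}{L_\alpha}\Big)^{1/p}.
\]
Thus no weights and no non-random radii give a weighted mean the logarithmic dependence on $1/\alpha$ that Catoni-style sequences have.

\section{Proofs of Main Results}\label{sec:proofs}

We start with three lemmas. The first is the verification principle of~\cite{DSbook}.

\begin{lemma}\label{lem:ver}
Let $U(t,s)\in[0,1]$ be a measurable function that vanishes on a closed set $\mathcal T$. Suppose that $\EE U(t+v,s+\xi)\ge U(t,s)$ whenever $(t,s)\notin\mathcal T$, $\EE\xi=0$ and $\EE|\xi|^p=v<\infty$. Then $\PP(\exists n:(A_n,S_n)\in\mathcal T)\le1-U(0,0)$.
\end{lemma}

\textbf{Proof}: Let $\tau$ be the hitting time of $\mathcal T$. Since $A_n$ is $\mathcal F_{n-1}$-measurable, $U(A_{n\wedge\tau},S_{n\wedge\tau})$ is a submartingale. It is bounded by the indicator of $\{\tau>n\}$, so $\PP(\tau>n)\ge U(0,0)$ for every $n$. \eop

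\begin{lemma}\label{lem:bold}
Every boundary satisfies $D^+(g)\ge\beta(g)$.
\end{lemma}

\textbf{Proof}: Fix $\delta>0$ and put $\sigma_0=0$. Define $h_n$, $\pi_n\in(0,1)$ and $\sigma_n$ recursively by
\[
h_n=g(n\delta)+\sigma_{n-1},\qquad h_n^p\big(\pi_n+\pi_n^p(1-\pi_n)^{-r}\big)=\delta,\qquad \sigma_n=\sigma_{n-1}+\frac{h_n\pi_n}{1-\pi_n}.
\]
Take independent increments, equal to $h_n$ with probability $\pi_n$ and to $-(\sigma_n-\sigma_{n-1})$ otherwise. They are centered and $A_n=n\delta$. The first positive increment lands on the boundary, so the crossing probability is at least $1-\exp(-\sum_n\pi_n)$.

Since $h_n\ge g(0)>0$, uniformly in $n$ as $\delta\downarrow0$,
\[
\pi_n=\delta h_n^{-p}\big(1+O(\delta^r)\big),\qquad \sigma_n-\sigma_{n-1}=\delta h_n^{-r}\big(1+O(\delta^r)\big).
\]
This is an Euler scheme for $\dot\sigma=(g+\sigma)^{-r}$, $\sigma(0)=0$. The right-hand side is bounded, continuous, and Lipschitz in $\sigma\ge0$. Hence the scheme converges on compact time intervals to the unique solution $h-g$. It follows that $\sum_{n\le T/\delta}\pi_n\to\int_0^Th^{-p}\,dt$ for every $T$. Let $T\to\infty$. \eop

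Put $\phi(z)=\min(z^2,z^p)$. For $z>0$ define
\[
F_0(z)=\exp\Big(-\int_z^\infty\frac{dx}{x+x^p}\Big)=(1+z^{-r})^{-1/r},\qquad
F(z)=\exp\Big(-\int_z^\infty\frac{dx}{x+\phi(x)}\Big),
\]
and let $F(z)=0$ for $z\le0$. Then $F=F_0$ on $[1,\infty)$, and on all of $(0,\infty)$ if $p=2$. On $(0,\infty)$ the derivative $F'$ is positive and locally Lipschitz, and
\begin{equation}\label{eq:F}
F=(z+\phi)F',\qquad (\log F')'=-\frac{\phi'}{z+\phi}\in[-2,0]\quad(z\neq1).
\end{equation}
The last bound holds because $0\le\phi'(z)\le2z$. In particular, $F$ is concave on $(0,\infty)$.

\begin{lemma}\label{lem:F}
For all $z>0$ and $y\in\mathbb R$, $\ F(y)\ge F(z)+F'(z)\big(y-z-|y-z|^p\big)$.
\end{lemma}

\textbf{Proof}: Let $d=|y-z|$. Suppose first that $y\ge z$. By \eqref{eq:F}, $F'(z+x)\ge F'(z)(1-2x)$ for $x\ge0$. As $F$ is increasing,
\[
F(y)-F(z)\ge F'(z)\max(0,d-d^2)\ge F'(z)(d-d^p).
\]
Next let $0<y<z$, and put $k=\phi(z)/z^2$. Since $\phi(x)/x^2$ is non-increasing, $\phi(x)\ge kx^2$ on $[0,z]$. Using $F(z)=F'(z)z(1+kz)$ and $(1+kz)^2\ge(1+ky)(1+2kz-ky)$, we get
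\begin{align*}
F(y)&\ge F(z)\exp\Big(-\int_y^z\frac{dx}{x+kx^2}\Big)=F'(z)\frac{y(1+kz)^2}{1+ky}\\
&\ge F'(z)\,y\,(1+2kz-ky)=F(z)-F'(z)(d+kd^2).
\end{align*}
This suffices, because $kd^2\le\phi(d)\le d^p$. Finally, for $y\le0$ the right-hand side of the claim is at most $F'(z)(\phi(z)-z^p)\le0$. \eop

\textbf{Proof of Theorem~\ref{thm:line}}: Multiplying the martingale by $b^{1/r}$ replaces $(a,b)$ by $(ab^{1/r},1)$, so assume $b=1$. Then $\dot h=1+h^{-r}$ and $\int_0^\infty h^{-p}dt=\int_a^\infty dx/(x+x^p)$. Lemma~\ref{lem:bold} gives $D^+(g)\ge1-F_0(a)$.

For the upper bound take $U(t,s)=F(a+t-s)$. Let $x=a+t-s>0$, $\EE\xi=0$ and $\EE|\xi|^p=v$. Lemma~\ref{lem:F} at $z=x+v$ and the concavity of $F$ give
\[
\EE F(x+v-\xi)\ge F(x+v)-vF'(x+v)\ge F(x).
\]
By Lemma~\ref{lem:ver}, $D^+(g)\le1-F(a)$. This proves \eqref{eq:line} for $a\ge1$.

Now let $p<2$. Since $1/r>1$, we can fix a small $y>0$ with
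\[
F_0(y)=y(1+y^r)^{-1/r}<y(1-y^r).
\]
Let the first increment be $\vep y$ with probability $1-\vep$, and $-(1-\vep)y$ otherwise. Then $V_1\sim\vep y^p$ as $\vep\downarrow0$. Set $a=\vep y-V_1\sim\vep y(1-y^r)$. By continuity, every small $a>0$ arises in this way. The upward step reaches the line, and the downward step leaves a gap of exactly $y$. Continuing as in Lemma~\ref{lem:bold}, we get $1-D^+(g)\le\vep F_0(y)$. Since $F_0(a)\sim a$, this is less than $F_0(a)$ for small $\vep$. \eop

\textbf{Proof of Theorem~\ref{thm:curve}}: By Lemma~\ref{lem:bold}, only the upper bound remains, and we may assume $\beta(g)<1$. Let $b(t)$ be the right derivative of $g$. It is non-increasing and locally integrable on $[0,\infty)$. It is also positive, since otherwise $h^p$ would eventually have derivative $p$, and $\beta(g)$ would equal $1$. Dots denote derivatives in $t$. All functions differentiated below are locally absolutely continuous, and the formulas hold almost everywhere.

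\emph{Step 1: reduction to an eventually linear boundary.} For $T>0$, let $g_T$ equal $g$ on $[0,T]$ and continue with slope $b(T)$. Its slope is at least that of $g$. Comparison of solutions of $\dot h=b+h^{-r}$ then gives $\beta(g_T)\le\beta(g)$. A crossing of $g$ with $A_n\le T$ is also a crossing of $g_T$. It is therefore enough to prove the bound for $g_T$ and let $T\to\infty$. From now on, $b$ is constant on $[T,\infty)$.

\emph{Step 2: the rescaling.} Put $R=b(T)$ on $[T,\infty)$, and solve backwards from $T$ the equation
\[
\dot R=-(b-R)\,\frac{1+pRh^r}{h^p}.
\]
Consider the maximal interval on which the solution exists and is positive. Suppose that $R(t_1)>b(t_1)$ at some point $t_1\in(0,T)$ of this interval. After $t_1$ we have $\dot R\ge0$ for as long as $R>b(t_1)$. This gives $R(T)>b(t_1)\ge b(T)$, a contradiction. Hence $R\le b$, so $R$ is non-increasing and $R\ge b(T)>0$. Moreover $|\dot R|\le b(1+pRh^r)h^{-p}$, so Gronwall's inequality extends the solution to $t=0$. Define
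\[
\rho=R^{1/r},\qquad Z=\rho h,\qquad m=\frac{b-R}{rRh^p}\ge0,\qquad N(t)=\exp\Big(-\int_t^\infty m\,du\Big)\in(0,1].
\]
Since $\rho R=\rho^p$ and $Rh^r=Z^r$, these functions satisfy
\begin{equation}\label{eq:rho}
\dot\rho=-m(1+pZ^r)\rho,\qquad \rho b=\rho^p+mrZ^p .
\end{equation}
Consequently,
\[
\dot Z=\rho(b+h^{-r})-m(1+pZ^r)Z=(h^{-p}-m)(Z+Z^p).
\]
Thus $\log F_0(Z)$ has derivative $h^{-p}-m$. As $Z(t)\to\infty$ when $t\to\infty$, we obtain
\begin{equation}\label{eq:match}
N(t)F_0(Z(t))=\exp\Big(-\int_t^\infty h^{-p}\,du\Big)\ge1-\beta(g),
\end{equation}
with equality at $t=0$.

\emph{Step 3: the tangent line.} Let $\ell_t(z)=pZ^rz-rZ^p$ be the tangent of $z^p$ at $Z=Z(t)$. We claim that
\begin{equation}\label{eq:tangent}
\ell_t(z)\le\phi(z)\quad\text{for all }t\ge0,\ z>0.
\end{equation}
Convexity gives $\ell_t(z)\le z^p$, which settles the case $p=2$. If $p<2$, then \eqref{eq:match} gives $F_0(Z)\ge1/2$. This means $Z^{-r}\le2^r-1\le r$, so
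\begin{equation}\label{eq:Zlarge}
rZ^r\ge1 .
\end{equation}
It follows that
\[
\log Z^{1-r}\ge\frac{1-r}r\log\frac1r\ge\frac{(1-r)^2}{r}\ge\log\Big(1+\frac{(1-r)^2}{4r}\Big)=\log\frac{p^2}{4r}.
\]
Therefore $\max_z(\ell_t(z)-z^2)=rZ^{2r}\big(\frac{p^2}{4r}-Z^{1-r}\big)\le0$, which proves \eqref{eq:tangent}. In both cases we also have $F(Z)=F_0(Z)$, because \eqref{eq:Zlarge} implies $Z\ge1$.

\emph{Step 4: the verification function.} Write $z=z(t,s)=\rho(t)(g(t)-s)$, and define
\[
U(t,s)=N(t)F(z),\qquad\text{and, for } s<g(t),\qquad K(t,s)=N(t)\rho(t)^pF'(z).
\]
Then $U\in[0,1]$ vanishes when $s\ge g(t)$, and $U(0,0)=1-\beta(g)$ by \eqref{eq:match}. Fix $t_0\ge0$ and $s<g(t_0)$. If $\EE\xi=0$ and $\EE|\xi|^p=v$, Lemma~\ref{lem:F} gives
\[
\EE U(t_0+v,s+\xi)\ge U(t_0+v,s)-vK(t_0+v,s).
\]
By Lemma~\ref{lem:ver}, it remains to show that
\[
\Gamma(t)=U(t,s)-(t-t_0)K(t,s)
\]
is non-decreasing on $[t_0,\infty)$.

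\emph{Step 5: monotonicity of $\Gamma$.} With $s$ fixed, \eqref{eq:rho} gives
\begin{equation}\label{eq:zdot}
\dot z=\rho b-m(1+pZ^r)z=\rho^p-m\big(z+\ell_t(z)\big).
\end{equation}
Put $\Delta=\phi(z)-\ell_t(z)$, which is non-negative by \eqref{eq:tangent}. From $\dot N=mN$ and \eqref{eq:F},
\begin{equation}\label{eq:Udot}
\dot U=NF'(z)\big(m(z+\phi(z))+\dot z\big)=K+mNF'(z)\Delta .
\end{equation}
Next, $\dot z\ge-m(1+pZ^r)z$ by \eqref{eq:zdot}. Together with \eqref{eq:F} and \eqref{eq:rho}, this gives
\[
\frac{\dot K}K\le m-m(1+pZ^r)\big(p-q(z)\big),\qquad\text{where } q(z)=\frac{z\phi'(z)}{z+\phi(z)} .
\]
At $z=1$ we use the right derivative of $\phi$. This is harmless, since both $z$ and $F'(z)$ have zero time derivative almost everywhere on $\{t:z=1\}$.

If $p<2$ and $z<1$, then $q(z)=2z/(1+z)\le1$, so $\dot K\le0$ by \eqref{eq:Zlarge}. In all other cases $\phi(z)=z^p$ and $p-q(z)=p/(1+z^r)\ge1/(1+z^r)$, so
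\[
\frac{\dot K}K\le m\,\frac{z^r-pZ^r}{1+z^r}\le m\max(0,z^r-pZ^r)\le\frac{m\Delta}z .
\]
The last step uses $\Delta\ge0$ and $\Delta=z(z^r-pZ^r)+rZ^p$. Thus $\dot K\le mK\Delta/z$ in every case. With \eqref{eq:Udot}, this yields
\[
\dot\Gamma\ge mNF'(z)\Delta\Big(1-\frac{(t-t_0)\rho^p}{z}\Big).
\]
Finally, the concavity of $g$ and the inequality $R\le b$ give
\[
z\ge\rho\,\big(g(t)-g(t_0)\big)\ge\rho\,b(t)(t-t_0)\ge\rho^p(t-t_0).
\]
Hence $\dot\Gamma\ge0$, and the proof is complete. \eop

For the two-sided problem, put $\theta=1-p/2\in[0,1/2)$ and $c=\kappa/p=1/2+2\theta$. Define
\[
\eta(u)=(1-u)(1+\theta u),\qquad H(z)=\eta\big(\min(|z|^2,1)\big).
\]
On $[0,1]$ the function $\eta$ is concave and decreases from $1$ to $0$.

\begin{lemma}\label{lem:H}
Let $\EE\xi=0$, $\EE|\xi|^p\le v$, and $|s|<g_0\le g_1$. If $s=0$ or $g_1^p-g_0^p\ge\kappa v$, then
\[
\EE H\Big(\frac{s+\xi}{g_1}\Big)\ge\Big(1-\frac v{g_1^p}\Big)H\Big(\frac s{g_0}\Big).
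\]
\end{lemma}

\textbf{Proof}: Let
\[
M(u)=\eta(u)-2cu\eta'(u)=1+4\theta(1-\theta)u+\theta(1+8\theta)u^2 .
\]
We first show that, for $u=|z|^2<1$ and every $y$,
\begin{equation}\label{eq:H}
H(y)\ge\eta(u)+2\eta'(u)\langle z,y-z\rangle-M(u)|y-z|^p .
\end{equation}
Suppose that $|y|\le1$. Expanding the quadratic $\eta$ around $u$ turns \eqref{eq:H} into
\[
(1-\theta+2\theta u)|y-z|^2+\theta(|y|^2-u)^2\le M(u)|y-z|^p .
\]
For fixed $|y|$ and $|z|$, the left side is affine in $|y-z|^2$ and the right side is concave in it. It is thus enough to check the extreme values $(|y|\pm|z|)^2$. So we may take $y$ and $z$ to be distinct real numbers, and the claim becomes
\[
J(y):=|y-z|^{2\theta}G(y)\le M(z^2),\qquad\text{where } G(y)=1-\theta+2\theta z^2+\theta(y+z)^2 .
\]
We have $(y-z)J'(y)=2\theta|y-z|^{2\theta}\big(G(y)+y^2-z^2\big)\ge0$, because $G(y)-z^2\ge1-\theta-(1-2\theta)z^2\ge0$. Hence $J$ is largest at $y=\pm1$. By the symmetry $(y,z)\mapsto(-y,-z)$, it is enough to take $y=-1$. Since $(1+z)^{2\theta}\le1+2\theta z$,
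\begin{align*}
M(z^2)-J(-1)&\ge M(z^2)-(1+2\theta z)(1-2\theta z+3\theta z^2)\\
&=\theta z^2\big[(1-3\theta z)^2+(1+8\theta-9\theta^2)z^2\big]\ge0 .
\end{align*}
This proves \eqref{eq:H} on the closed unit ball. Its right-hand side is concave in $y$, positive at $z$, and non-positive on the unit sphere. It is therefore non-positive outside the ball, so \eqref{eq:H} holds everywhere.

Now take $z=s/g_1$, $y=(s+\xi)/g_1$ and $\vep=v/g_1^p$. Taking expectations in \eqref{eq:H} gives
\[
\EE H(y)\ge\eta(u)-\vep M(u)=(1-\vep)\eta(u)+2c\vep u\eta'(u).
\]
For $s=0$ this is the claim. Otherwise let $u_0=|s|^2/g_0^2<1$. The growth condition says that $0<g_0^p\le(1-\kappa\vep)g_1^p$. By Bernoulli's inequality and $\kappa\ge1$,
\[
u_0\ge u\Big(1+\frac{\kappa\vep}{1-\kappa\vep}\Big)^{2/p}\ge u+\frac{2c\vep u}{1-\vep}.
\]
As $\eta$ is concave and decreasing, $(1-\vep)\eta(u_0)\le(1-\vep)\eta(u)+2c\vep u\eta'(u)$. \eop

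\textbf{Proof of Theorem~\ref{thm:two}}: (i) Let $\tau$ be the first crossing time. Put $Y_0=1$ and $Y_n=H(S_n/g_n)\mathbf 1\{\tau>n-1\}$, and note that $Y_n\le\mathbf 1\{\tau>n\}$. Lemma~\ref{lem:H}, with $s=0$ at the first step, gives $\EE Y_n\ge(1-v_n/g_n^p)\EE Y_{n-1}$. Hence $\PP(\tau>n)\ge\prod_{i\le n}(1-v_i/g_i^p)$.

For equality, take independent increments along a fixed unit vector. Let the $n^{th}$ one equal $\pm g_n$ with probability $v_n/(2g_n^p)$ each, and $0$ otherwise. A crossing occurs exactly when some increment is nonzero.

(ii) Use these increments with $v_n=\delta\le g(0)^p$ and $g_n=g(n\delta)$. They cross with probability at least $1-\exp(-\int_\delta^\infty g^{-p}dt)$. Letting $\delta\downarrow0$ proves the lower bound.

For the upper bound, first consider any boundary with $I(g)<\infty$ such that
\begin{equation}\label{eq:growth}
t\mapsto g(t)^p-\kappa t\quad\text{is non-decreasing}.
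\end{equation}
Let $Q(t)=\exp(-\int_t^\infty g^{-p}du)$. Since $\kappa\ge1$,
\[
\frac{Q(t)}{Q(t+v)}\le\exp\Big(-\int_0^v\frac{dx}{g(t+v)^p-x}\Big)=1-\frac v{g(t+v)^p}.
\]
By Lemma~\ref{lem:H}, the function $U(t,s)=Q(t)H(s/g(t))$ satisfies the hypothesis of Lemma~\ref{lem:ver}. Hence $D(g)\le1-e^{-I(g)}$.

If $g$ is concave, it lies below its tangent at $t$, so $I(g)\ge\int_t^\infty g^{-p}du\ge1/(r\dot g(t)g(t)^r)$. When $I(g)\le16/9$, this gives
\[
pg^r\dot g\ge\frac{9p}{16r}\ge p\big(\tfrac32-r\big)=\kappa,
\]
so \eqref{eq:growth} holds.

(iii) As $g$ is non-decreasing, $t\le I(g)g(t)^p$. Define $\tilde g$ by $\tilde g(t)^p=(1-\kappa I(g))g(t)^p+\kappa t$. Then $\tilde g\le g$, the boundary $\tilde g$ satisfies \eqref{eq:growth}, and $I(\tilde g)\le I(g)/(1-\kappa I(g))$. The claim follows from $D(g)\le D(\tilde g)$. \eop

\textbf{Proof of Theorem~\ref{thm:CS}}: (i) The martingale $S_n=\sum_{i\le n}\lambda_i(X_i-\mu)$ has $A_n\le\upsilon_p\sum_{i\le n}\lambda_i^p$. Since $g$ is non-decreasing and $L_\alpha\le16/9$, sufficiency follows from Theorem~\ref{thm:two}(ii). If $I(g)>L_\alpha$, take $\lambda_i=(\delta/\upsilon_p)^{1/p}$ and let $S_n$ be the martingale used there for the lower bound. For small $\delta$ the miscoverage exceeds $\alpha$.

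(ii) Put $\gamma_i=\inf_{n\ge i}\Lambda_nw_n$ and fix $\vep>0$. Until the first observation different from $\mu$, let $\lambda_i(X_i-\mu)$ equal $\pm(\gamma_i+\vep)$ with probability $\pi_i/2$ each, and $0$ otherwise, where
\[
\pi_i=\min\big\{1,\ \upsilon_p\lambda_i^p/(\gamma_i+\vep)^p\big\}.
\]
Afterwards let $X_i=\mu$. This process belongs to the model, and a nonzero deviation causes some interval to miss $\mu$. Validity gives $\prod_i(1-\pi_i)\ge1-\alpha$. So all $\pi_i<1$ and $\sum_i\pi_i\le L_\alpha$. Letting $\vep\downarrow0$ shows that $\gamma_i>0$ and $\upsilon_p\sum_i(\lambda_i/\gamma_i)^p\le L_\alpha$. Moreover,
\[
\frac1{nw_n}=\frac1n\sum_{i\le n}\frac{\lambda_i}{\Lambda_nw_n}\le\frac1n\sum_{i\le n}\frac{\lambda_i}{\gamma_i}.
\]
Hardy's inequality~\cite{HLP} states that $\sum_n\big(n^{-1}\sum_{i\le n}x_i\big)^p\le(p/r)^p\sum_ix_i^p$ for $x_i\ge0$. This gives \eqref{eq:hardy}.

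For sharpness, take a line $g$ with $I(g)=L_\alpha$, the weights $\lambda_i=(\delta/(\upsilon_pi))^{1/p}$, and the radii in (i). With $t_n=\delta\sum_{i\le n}1/i$, the left side of \eqref{eq:hardy} equals
\[
\sum_{n\ge1}\Big(\frac{\Lambda_n}{n\lambda_n}\Big)^p\,\frac{t_n-t_{n-1}}{g(t_n)^p}.
\]
The ratio $\Lambda_n/(n\lambda_n)$ does not depend on $\delta$ and tends to $p/r$. As $\delta\downarrow0$, each term tends to zero, while the Riemann sum $\sum_n(t_n-t_{n-1})g(t_n)^{-p}$ tends to $L_\alpha$. The displayed sum therefore tends to $(p/r)^pL_\alpha$. \eop

\section{Conclusion}

We determined the worst-case probability that a martingale crosses a concave boundary under a $p^{th}$ moment condition, on one side and on two sides, at every level up to $1/2$. In both cases the worst martingale repeatedly attempts a single jump onto the boundary. The results calibrate Dubins-Savage confidence sequences exactly, and show that their polynomial dependence on $1/\alpha$ persists for all weights. For $p<2$ we have not determined the one-sided value when the martingale starts very close to the boundary, where Theorem~\ref{thm:line} shows that bold play can be beaten. The exact values for i.i.d.\ increments also remain open.

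\end{document}
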